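# A counting proof of the first-step error formula for crosswise bidirectional retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sommer and Palm [*Neural Networks, 12* (1999), 281–297] determined the error probabilities of the first step of crosswise bidirectional (CB) retrieval in the Willshaw memory. Their derivation treats the synapses outside the retrieved memory as independent and the starting patterns as fixed. It proceeds through a multinomial enumeration and a recursion. Under the same assumptions we give a proof by a single conditioning: once the synapses of a unit are known, its dendritic sum is a constant plus one binomial variable. This yields the error probabilities in closed form for all activities, noise levels and thresholds. The recursion, whose printed normalization has to be corrected, then follows from the binomial theorem. We also derive, by classical means, the exact formulae of the same paper for standard retrieval after storage of independent random patterns.

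*Keywords:* Bidirectional associative memory; Willshaw model; Conditional links; Dendritic sum; Combinatorial analysis

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $C_{ij}$ | binary synapse in row $i$ and column $j$ |
| $D_j$ | dendritic sum of unit $j$ in the first CB step |
| $d,\ g$ | numbers of correct and false active components of $x(0)$ |
| $f,\ e$ | numbers of active and of correct active components of $y(0)$ |
| $k,\ h$ | numbers of correct and false rows connected to unit $j$ |
| $p,\ q$ | probabilities of an active component in random $x$- and $y$-patterns |
| $p_1$ | probability of a one at a synapse outside the retrieved memory |
| $\alpha,\ \beta$ | 'false alarm' and 'miss' probabilities; as labels, off- and on-units |
| $\Theta$ | integer threshold |

## 1. Introduction

The binary associative memory of Steinbuch (1961) and Willshaw et al. (1969) stores sparse patterns efficiently, but at finite size and high load its output suffers from cross talk. Sommer and Palm (1998) introduced CB retrieval to reduce these errors. Their journal paper (Sommer and Palm, 1999), cited below as SP, analyzes the first step of the method in its Proposition 4.5. We take this as the main theorem of SP, since it is the result about the new algorithm and has the most laborious proof.

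That proof goes row by row. It finds three different distributions for the contribution of one matrix row and sums over all ways of distributing the possible values among the rows. The resulting multinomial sums are converted into recursions by algebra that is not displayed. We know of no later proof.

The present paper starts from the column of the unit instead. This column selects a set of rows, and the dendritic sum is the number of ones in a rectangular block on those rows. Some entries of the block belong to the stored memory. The others are independent coin tosses, and one only has to count them. We use the assumptions of SP's proof, namely independent synapses and fixed starting patterns, and no others.

Exposing a neighborhood first is a familiar device in random graph theory. Lagerås and Lindholm (2008, Section 4) use it to identify the degree in a random intersection multigraph as a compound binomial variable. That is the special case of our distribution in which no stored memory is involved. The contribution here is the observation that this device disposes of the whole CB calculation.

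SP also give exact formulae for standard retrieval (their Propositions 4.1 and 4.2), starting from a result of Buckingham and Willshaw (1992). A short approach by the sieve formula is already known (Knoblauch, 2008; see Stark, 2004, for the same distribution in random intersection graphs). We include self-contained proofs for completeness and claim no new method for them.

Section 2 describes the model. Section 3 contains the analysis, with the main proof in Section 3.3 and the recursive form in Section 3.4. Section 4 discusses the scope of the result.

## 2. The memory model

### 2.1. The Willshaw model

Binary patterns are identified with their sets of active components. Learning a family of pairs $(x^\nu,y^\nu)$ produces the matrix $C_{ij}=\max_\nu x_i^\nu y_j^\nu$. In standard retrieval from an initial pattern $x(0)$, unit $j$ fires if $\sum_{i\in x(0)}C_{ij}\ge\Theta$.

### 2.2. Crosswise bidirectional retrieval

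The conditional link between units $j$ and $l$ is $w_{jl}=\sum_{i\in x(0)}C_{ij}C_{il}$. Given a starting pattern $y(0)$, unit $j$ fires in the first CB step (variant I of SP) if $D_j\ge\Theta$, where

$$D_j=\sum_{l\in y(0)}w_{jl}=\sum_{i\in x(0)}C_{ij}\sum_{l\in y(0)}C_{il}.\tag{1}$$

## 3. Model analysis

### 3.1. Definitions

Let $(x^\mu,y^\mu)$ be the pair to be retrieved. Unit $j$ is an *on-unit* if $j\in y^\mu$ and an *off-unit* otherwise. A 'false alarm' is the firing of an off-unit, and a 'miss' is the silence of an on-unit.

The pattern $x(0)$ consists of $d$ *correct rows*, which lie in $x^\mu$, and $g$ *false rows*, which do not. In SP's notation, $d=a-z$. The pattern $y(0)$ consists of $f\ge1$ columns, of which $e$ lie in $y^\mu$, with $0\le e\le f$.

We write

$$P_{\rm B}(u,N;v)=\binom Nv u^v(1-u)^{N-v},$$

with value zero unless $0\le v\le N$, and we put $0^0=1$. Replacing the letter $P$ by $Q$ always denotes the upper tail, for example $Q_{\rm B}(u,N;\Theta)=\sum_{v\ge\Theta}P_{\rm B}(u,N;v)$.

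### 3.2. Error analysis of standard retrieval

In this subsection, $(x^\mu,y^\mu)$ and $x(0)$ are fixed and $M$ further pairs are stored. All components of these further pairs are independent, and are active with probability $p$ in the $x$-patterns and $q$ in the $y$-patterns. Put

$$\varphi_s=\bigl[1-q\{1-(1-p)^s\}\bigr]^M.$$

**Proposition 3.1.** (Willshaw model: dendritic sum and retrieval errors.) *The number of ones among $c$ given synapses of one column, none of them in $x^\mu\times y^\mu$, has the distribution and upper tail*

$$P_{\rm S}(c;v)=\binom cv\sum_{s=0}^v(-1)^s\binom vs\varphi_{s+c-v}\qquad(0\le v\le c),\tag{2}$$

$$Q_{\rm S}(c;\Theta)=1+\binom c\Theta\sum_{i=0}^{\Theta-1}(-1)^{\Theta-i}\binom\Theta i\frac{\Theta-i}{c-i}\,\varphi_{c-i}\qquad(1\le\Theta\le c).\tag{3}$$

*The error probabilities of standard retrieval are $\alpha_{\rm S}=Q_{\rm S}(d+g;\Theta)$ and $\beta_{\rm S}=1-Q_{\rm S}(g;\Theta-d)$.*

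**Proof.** One random pair leaves $s$ given synapses of the column untouched with probability $1-q+q(1-p)^s$. Hence all $s$ are zero with probability $\varphi_s$.

The indicator of any event concerning the $c$ synapses is a multilinear polynomial in the variables $1-C_{ij}$. A monomial of degree $s$ has expectation $\varphi_s$. It would have expectation $\tau^s$ if the synapses were independently zero with probability $\tau$. So it suffices to compute for independent synapses, expand in powers of $\tau$, and replace $\tau^s$ by $\varphi_s$. Applied to $\binom cv(1-\tau)^v\tau^{c-v}$, this gives Eq. (2).

For Eq. (3), take $c$ independent uniform variables on $[0,1]$, and let a synapse be zero when its variable is below $\tau$. There are fewer than $\Theta$ ones exactly when the $\Theta$-th largest variable is below $\tau$. This has probability

$$\Theta\binom c\Theta\int_0^\tau u^{c-\Theta}(1-u)^{\Theta-1}\,du=\binom c\Theta\sum_{i=0}^{\Theta-1}(-1)^{\Theta-1-i}\,\Theta\binom{\Theta-1}{i}\frac{\tau^{c-i}}{c-i}.$$

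Since $\Theta\binom{\Theta-1}{i}=(\Theta-i)\binom\Theta i$, Eq. (3) follows.

Finally, an off-unit sums $d+g$ synapses outside $x^\mu\times y^\mu$. An on-unit sums $g$ such synapses and $d$ ones. ∎

Eq. (3) is also an instance of the classical formula for the occurrence of at least a given number of events (Feller, 1968, Chapter IV).

### 3.3. Error analysis of CB retrieval

From here on we work in the setting of SP's Proposition 4.5.

* **(A)** The synapses in $x^\mu\times y^\mu$ equal one. All others are independent and equal one with probability $p_1$, where $0<p_1<1$.
* **(B)** The patterns $x(0)$ and $y(0)$ are fixed, and the unit $j$ under consideration lies outside $y(0)$.

SP announce the independence in (A) at the start of their Section 4.5. Assumption (B) is implicit in their row distributions, Eqs. (36)–(38), and is discussed in Section 4.2 below.

We use the label $\rho=\alpha$ for off-units and $\rho=\beta$ for on-units. The synapse from a correct row to unit $j$ equals one with probability $\pi_\rho$, where $\pi_\alpha=p_1$ and $\pi_\beta=1$.

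**Proposition 3.2.** (CB retrieval: errors after the first step.) *Under (A) and (B), the dendritic sum has the distribution*

$$P^\rho_{\rm CB}(v)=\sum_{k=0}^d\sum_{h=0}^g P_{\rm B}(\pi_\rho,d;k)\,P_{\rm B}(p_1,g;h)\,P_{\rm B}\bigl(p_1,(k+h)f-ke;\,v-ke\bigr).\tag{4}$$

*The error probabilities are $\alpha_{\rm CB}=Q^\alpha_{\rm CB}(\Theta)$ and $\beta_{\rm CB}=1-Q^\beta_{\rm CB}(\Theta)$. Here $Q^\rho_{\rm CB}$ is given by Eq. (4) with the last $P_{\rm B}$ replaced by $Q_{\rm B}$.*

**Proof.** Condition on column $j$, and let $K=\{i\in x(0):C_{ij}=1\}$. The set $K$ contains $k$ correct and $h$ false rows with probability $P_{\rm B}(\pi_\rho,d;k)P_{\rm B}(p_1,g;h)$.

By Eq. (1), $D_j$ is the number of ones in the block $K\times y(0)$. Of its $(k+h)f$ entries, $ke$ lie in $x^\mu\times y^\mu$ and equal one. The block does not meet column $j$, so the other entries are still independent and equal one with probability $p_1$. Thus $D_j-ke$ is binomial with $(k+h)f-ke$ trials.

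Averaging over $k$ and $h$ gives Eq. (4), and summing over $v\ge\Theta$ gives the error probabilities. ∎

### 3.4. The recursive form

Proposition 3.2 determines the error probabilities completely. To recover the full statement of SP, we now deduce their convolution and recursion from it. Define

$$P^\rho_{\rm SRI}(e,d;v)=\sum_{k=0}^dP_{\rm B}(\pi_\rho,d;k)\,P_{\rm B}\bigl(p_1,k(f-e);v-ke\bigr),\tag{5}$$

and put

$$\kappa_\rho=\frac{\pi_\rho(1-p_1)^f}{p_1^{\,e}},\qquad\lambda_\alpha=\frac{p_1^{\,e-1}}{(1-p_1)^{f-1}},\qquad\lambda_\beta=0.$$

**Proposition 3.3.** (CB retrieval: convolution and recursion.) *Under (A) and (B),*

$$P^\rho_{\rm CB}(v)=\sum_{i=\max[0,\,v-gf]}^{\min[df,\,v]}P^\rho_{\rm SRI}(e,d;i)\,P^\alpha_{\rm SRI}(0,g;v-i).\tag{6}$$

*The factors are given by*

$$P^\rho_{\rm SRI}(e,d;v)=\Bigl(\frac{p_1}{1-p_1}\Bigr)^{v}\kappa_\rho^{\,d}\;Z^\rho[f-e,v,d],\tag{7}$$

*where, for $1\le r\le f-e$,*

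$$Z^\rho[r,v,d]=\sum_{i=0}^d\binom di\binom{f-e}{r}^{i}Z^\rho[r-1,\,v-(r+e)i,\,d-i].\tag{8}$$

*The initial values are*

$$Z^\rho[0,v,d]=\sum_{k=0}^d\binom dk\lambda_\rho^{\,d-k}\,\delta_{v,ke}.\tag{9}$$

*For $e=0$ one may instead start from $Z^\rho[1,v,d]=\binom dv f^v(1+\lambda_\rho)^{d-v}$.*

**Proof.** The correct and the false rows contribute independently to Eq. (1), with values at most $df$ and $gf$. Their distributions are the cases $g=0$ and $d=0$ of Eq. (4), which are the two factors in Eq. (6).

Let $Z^\rho[r,v,d]$ be the coefficient of $t^v$ in $A_r(t)^d$, where

$$A_r(t)=\lambda_\rho+t^e\sum_{s=0}^r\binom{f-e}{s}t^s.$$

The binomial theorem applied to $A_r=A_{r-1}+\binom{f-e}{r}t^{r+e}$ gives Eq. (8). Applied to $A_0=\lambda_\rho+t^e$, and for $e=0$ to $A_1=1+\lambda_\rho+ft$, it gives the initial values. Applied to $A_{f-e}=\lambda_\rho+t^e(1+t)^{f-e}$, it gives

$$Z^\rho[f-e,v,d]=\sum_{k=0}^d\binom dk\lambda_\rho^{\,d-k}\binom{k(f-e)}{v-ke}.$$

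Multiply by the prefactor in Eq. (7) and use

$$\kappa_\rho\lambda_\rho=1-\pi_\rho,\qquad\Bigl(\frac{p_1}{1-p_1}\Bigr)^v\kappa_\rho^{\,k}=\pi_\rho^{\,k}\,p_1^{\,v-ke}(1-p_1)^{kf-v}.$$

The result is Eq. (5), term by term. ∎

Eq. (6) is SP's Eq. (32). Eq. (7) contains their Eqs. (33) and (34), and its case $\rho=\alpha$, $e=0$ is their Eq. (35). For $e\ge1$ the sum in Eq. (9) has at most one nonzero term.

The printed formulae need three corrections, which the statements above incorporate.

1. The weight $1/i!$ in SP's recursions must be $\binom di$. For example, two false rows with $f=2$ contribute $4$ exactly when six given synapses equal one. This has probability $p_1^6$, whereas the printed recursion gives $p_1^6/2$.
2. The factor $1/(\Theta/d)!$ in the initial value of $Z^\beta$ must be dropped. For $e=f=2$ and $d=1$, the correct row contributes $2$ to an on-unit with certainty, whereas the printed value gives probability $1/2$.
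3. The binomial distributions in SP's Eqs. (36) and (37) must have $f-e$ trials rather than $f$, because a row contributes at most $f$. Their recursion already uses $f-e$.

## 4. Conclusions

### 4.1. Implications of the analysis

Under (A) and (B), the first CB step can be analyzed by counting the entries of one block. The three row distributions, the multinomial enumeration and the algebra leading from it to the recursion are not needed.

The answer is simpler as well. Each error probability is a sum of at most $(d+1)(g+1)$ nonnegative terms. For an on-unit the correct rows contribute just $de$ plus a binomial variable with $d(f-e)$ trials, so the threshold $\Theta=de$ produces no misses.

### 4.2. The role of the assumptions

The restriction $j\notin y(0)$ is easily removed. If $j\in y(0)$, then column $j$ is part of the block $K\times y(0)$ and consists of ones there. The number of known ones becomes $ke+h$ for an on-unit and $k(e+1)+h$ for an off-unit. The remaining entries are independent as before. Eq. (4) therefore holds with this number in place of both occurrences of $ke$.

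The requirement that $y(0)$ be fixed is essential. In SP's algorithm, $y(0)$ is selected from the same matrix by pattern part retrieval, and their calculation disregards the effect of this selection on the synapses. For $g=0$, every selected column consists of ones on $x(0)$, so an on-unit has $D_j=df$ with certainty. This differs from Eq. (4) whenever $d\ge1$ and $e<f$. Neither SP's formulae nor ours should therefore be read as exact probabilities conditional on that selection.

The dependence between Hebbian synapses is treated exactly only in Proposition 3.1. SP's results on pattern part retrieval and on standard bidirectional retrieval (their Propositions 4.3 and 4.4) are neither used nor reproved here.
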